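\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb,enumerate,hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bg}{\boldsymbol{g}}
\newcommand{\bs}{\boldsymbol{s}}
\newcommand{\br}{\boldsymbol{r}}
\newcommand{\bpsi}{\boldsymbol{\psi}}
\DeclareMathOperator{\diag}{diag}

\title[Ill-posedness of the infinite-width limit]{Ill-posedness of the infinite-width limit of\\ deep nonlinear neural networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{68T07, 60B20, 60K35.}

\begin{document}

\begin{abstract}
We study three-layer neural networks in the maximal update parametrization. For gradient descent with a fixed step size, the predictor is known to have a deterministic infinite-width limit. Chizat, Colombo, Fern\'andez-Real and Figalli asked whether this limit has a well-posed continuous-time version, and proved that it does for linear networks. We show that for nonlinear networks the answer is negative.

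We construct smooth bounded activations, a smooth bounded loss and a compactly supported data distribution with the following properties at a fixed finite time. The infinite-width predictor does not converge as the step size tends to zero. The predictor of the gradient flow does not converge as the width tends to infinity, and along some widths its value is decided by a single neuron. The initialization is the standard Gaussian one and all layers are trained.
\end{abstract}

\maketitle

\section{Introduction}

Much of the theory of neural networks replaces a wide network trained with small steps by a deterministic evolution in continuous time. For two layers this is justified on every time interval, and the limit is a Wasserstein gradient flow \cite{CB,MMN,PPP}. For deeper networks, the scaling in which all layers learn features is the maximal update parametrization ($\mu$P) of Yang and Hu \cite{YH}. Its infinite-width limit is known for a fixed number of steps of gradient descent (GD).

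Chizat, Colombo, Fern\'andez-Real and Figalli \cite{CCFF} raised three questions about this limit:
\begin{itemize}
\item whether it is itself a GD in an infinite-dimensional space;
\item whether it has a well-posed limit in continuous time;
\item whether it reaches a minimizer, and which one.
\end{itemize}
They gave positive answers for linear networks, and presented their work as a step towards the nonlinear case.

In this paper we answer the second question for nonlinear networks, in the negative. The failure occurs with three layers, scalar inputs, and activations and loss that are bounded together with all their derivatives. At every finite width the gradient flow is smooth and global, and the natural norms of the weights are bounded uniformly in the width. Nevertheless, the two limits (large width, small step) cannot be taken in either order.

\subsection{Related work}
For a fixed number of steps, the limit of \cite{YH} was extended to non-Gaussian weights in \cite{GY}. Altrock and Dereich \cite{AD} recently represented it by bounded operators between $L^2$ spaces and proved quantitative couplings, again for a fixed number of steps. For residual networks, Chaintron, Chizat and Maass \cite{CChM} identified the limit as a GD, and showed that the gradient is almost Lipschitz as long as subgaussian bounds hold. Continuous-time equations for deep networks under $\mu$P were derived by Bordelon and Pehlevan \cite{BP}, using the dynamical mean-field theory of statistical physics. Equations of this type have been justified for spin glasses at positive temperature \cite{BG} and for flows driven by a random matrix and Lipschitz nonlinearities \cite{CCM}. Backpropagation is not of the latter form, since it multiplies a function of the forward pass by an unbounded backward field. Our result shows that this obstruction cannot be removed in general.

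The design of the example borrows ideas from fluid mechanics. Programming a finite-time cascade out of logic gates is the strategy of Tao \cite{Tao} for an averaged Navier--Stokes equation. That arbitrarily small scales may affect the large ones in finite time goes back to Lorenz \cite{Lor}. Examples in which the position of a cutoff selects one of two outcomes are known for transport equations \cite{DG,CCS}. The correlation between a Gaussian matrix and the signs of its outputs, which powers our cascade, is the basic estimate of one-bit compressed sensing \cite{PV}.

\subsection{Organization of the paper}
Section~\ref{sec:results} states the results and explains the mechanism. The example is defined in Section~\ref{sec:construction}. Section~\ref{sec:gauss} collects estimates on Gaussian matrices, and Section~\ref{sec:proof} proves the main theorem. Section~\ref{sec:losses} treats two standard losses.

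\section{Presentation of the main results}\label{sec:results}

\subsection{Setting}
For $a,b\in\R^m$ let $\langle a,b\rangle=\frac1m\sum_ia_ib_i$. Functions and products of vectors are taken entrywise. A three-layer network of width $m$, with input $x\in\R$ and weights $U,V\in\R^m$ and $W\in\R^{m\times m}$, is
\[
f(x)=\langle V,\sigma_2(h(x))\rangle,\qquad h(x)=W\varphi(x),\qquad \varphi(x)=\sigma_1(Ux).
\]
The initial weights are independent, with
\[
U_j(0)\sim\mathcal N(0,1),\qquad W_{ij}(0)=Z_{ij}\sim\mathcal N(0,1/m),\qquad V_i(0)\sim\mathcal N(0,1).
\]
Let $\cL$ be a loss, $\cL'$ its derivative in the first variable, and $\rho$ a probability measure on $\R\times\R$. Under $\mu$P, a step of GD of size $\tau$ on the risk $\int\cL(f(x),y)\,d\rho$ is
\begin{equation}\label{eq:GD}
\left\{
\begin{aligned}
U^+&=U-\tau\int\cL'(f(x),y)\,x\sigma_1'(Ux)\,W^\top\big(V\sigma_2'(h(x))\big)\,d\rho,\\
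W^+&=W-\frac\tau m\int\cL'(f(x),y)\,\big(V\sigma_2'(h(x))\big)\varphi(x)^\top d\rho,\\
V^+&=V-\tau\int\cL'(f(x),y)\,\sigma_2(h(x))\,d\rho.
\end{aligned}\right.
\end{equation}
When both activations are the identity, this is the recursion of \cite{CCFF}. We write $f^{m,\tau}_t$ for the predictor after $\lfloor t/\tau\rfloor$ steps. In all the situations below, the Euler scheme converges at fixed $m$, and $f^m_t=\lim_{\tau\to0}f^{m,\tau}_t$ is the predictor of the gradient flow. For the other limit we use the following known result.

\begin{thm}[{\cite{YH}; see also \cite[Theorem 3.4]{AD}}]\label{thm:TP}
Let $\sigma_1$, $\sigma_2$ and $\cL'(\cdot,y)$ be smooth with bounded derivatives, and let the data used at each step have finite support. For fixed $\tau,t,x$, the value $f^{m,\tau}_t(x)$ converges in probability, as $m\to\infty$, to a deterministic number $f^{\infty,\tau}_t(x)$.
\end{thm}

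\subsection{Main statements}
Call a number \emph{low} if it is at most $0.42$, and \emph{high} if it is at least $0.53$.

\begin{thm}[Ill-posedness]\label{thm:main}
Let $\sigma_2=\cos$. There exist $\sigma_1\in C_c^\infty(\R)$, a loss $\cL\in C^\infty(\R^2)$ that is bounded with all its derivatives, a compactly supported probability measure $\rho$, and a time $T\le2$, such that the following hold.
\begin{enumerate}[\rm(i)]
\item \emph{The gradient flow has no infinite-width limit.} There are widths $m_k\to\infty$ such that, with probability tending to one as $k\to\infty$, $f_T^{m_k}(1)$ is low for even $k$ and high for odd $k$.
\item \emph{The predictor does not concentrate.} There are widths $m_k'\to\infty$ such that $f_T^{m_k'}(1)$ is low with probability at least $1/3$ and high with probability at least $1/3$.
\item \emph{The infinite-width limit has no continuous-time limit.} There are step sizes $\tau^{(k)}\to0$ for which the deterministic limit $f_T^{\infty,\tau^{(k)}}(1)$ exists, and is low for even $k$ and high for odd $k$.
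\item \emph{There is no continuous dependence on the data.} There are finitely supported measures $\rho^{(k)}$, converging to $\rho$ in total variation, with the following property. For the gradient flow with data $\rho^{(k)}$, with probability tending to one as $m\to\infty$, $f^m_T(1)$ is low if $k$ is even and high if $k$ is odd.
\end{enumerate}
\end{thm}

The only role of the loss in this example is to switch samples on and off. This can also be done with standard losses.

\begin{thm}\label{thm:losses}
With the same activations, statements {\rm(i)--(iii)} hold, for some $T<\infty$, in each of the following settings.
\begin{enumerate}[\rm(a)]
\item The square loss, with data $\rho_t$ that depend continuously on time. Each $\rho_t$ has at most two atoms, which lie in a fixed compact set.
\item Tukey's biweight loss $\cL(f,y)=\frac16-\frac16(1-(f-y)^2)_+^3$, with a fixed compactly supported distribution.
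\end{enumerate}
\end{thm}

We add some comments.
\begin{enumerate}[(1)]
\item The limit theorem for linear networks \cite[Theorem 2.1]{CCFF} asks for a bounded $\cL''$ and for data, possibly depending on the step, with bounded second moments. All our examples satisfy these assumptions.
\item By (i), even the law of the predictor fails to converge. Hence no limit equation, deterministic or stochastic, describes wide gradient flows for all smooth problems and all times.
\item In (ii), the outcome is decided by whether one of the $m$ numbers $U_j(0)$ falls in a given interval.
\item The activation $\sigma_1$ and the data are built for the purpose, and the widths are enormous. We do not decide what happens for $\tanh$, for a fixed finite training set, or for a convex loss with fixed data. A positive result in these cases has to use more than smoothness and boundedness.
\end{enumerate}

\subsection{The mechanism}
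The first-layer neurons whose initial weights lie in a short interval $I_n$, far in the Gaussian tail, form a population $P_n$. Its proportion $p_n$ decreases very fast with $n$. The populations $P_l$ and $P_{l+1}$ interact through a block of $Z^\top\diag(V)Z$, which is close to a multiple of a tall Gaussian matrix $\Gamma$.

An \emph{operation} on $P_l$ contracts its neurons to one point, lets $P_{l+1}$ push them slightly, and then makes that point unstable. As a result, neuron $j$ records the sign of $\theta_l+\Gamma_j\cdot w$, where $\theta_l$ is a threshold and $w$ is the normalized output of $P_{l+1}$. These signs are correlated with $\Gamma$. They therefore create a very large backward field on $P_{l+1}$, whose mean square over all neurons is still small. This field allows the next operation to run much faster, and infinitely many operations fit in a finite time.

The operations are then repeated in reverse order. During this second pass $|w|^2$ follows a recursion that oscillates with period four. A finite width, a positive step size or a finite training set stops the cascade at some level $K$, and the second pass carries the residue of $K$ modulo $4$ back to the output.

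\section{The construction}\label{sec:construction}

\subsection{Notation}
We write $\|a\|=\langle a,a\rangle^{1/2}$ and $\|a\|_1=\frac1m\sum|a_i|$, while $|a|$ is the Euclidean norm. Matrices carry the operator norm. The standard normal distribution function is $\Phi$.

We choose, in this order, thresholds $\theta_n$, a small number $\eta$ and a large number $R$. We put $\eps=\eta^2$ and $T=1+1/R$. Constants $C$, and those in $O(\cdot)$, depend only on the thresholds. A subscript $\eta$ allows dependence on $\eta$ and on the profiles fixed below. The symbol $o(1)$ denotes a quantity that tends to zero as $R\to\infty$ for fixed $\eta$, uniformly in the level, the width, the step size and the time. In the end $R$ is fixed.

\subsection{The thresholds}
Fix $t_0>0$ so large that $\Phi(-t_0/\sqrt{0.9})\ge1000\,\Phi(-t_0/\sqrt{0.6})$, and put $a_0=2\Phi(-t_0/\sqrt{0.6})$. Let $\theta_n=-t_0$ for odd $n$ and $\theta_n=2\sqrt{a_0}$ for even $n$. Define
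\[
F_n(q)=\Phi(\theta_n/\sqrt q)\quad(q>0),\qquad F_n(0)=\one_{\theta_n>0}.
\]
We require $\eta\le\min(a_0/4,1/100)$.

\begin{lem}\label{lem:cycle}
Let $q_0,\dots,q_{2k+1}\ge0$ satisfy $q_{2k+1}\le a_0$ and $|q_n-F_n(q_{n+1})|\le2\eta$ for $n\le2k$. Then $q_0\ge0.9$ if $k$ is even, and $q_0\le0.6$ if $k$ is odd.
\end{lem}

\begin{proof}
Let $n$ be odd. If $q_{n+1}\le0.6$ then $q_n\le a_0$, and if $q_{n+1}\ge0.9$ then $q_n\ge400a_0$. Let $n$ be even. If $q_{n+1}\le a_0$ then $q_n\ge\Phi(2)-2\eta\ge0.9$, and if $q_{n+1}\ge400a_0$ then $q_n\le\Phi(0.1)+2\eta\le0.6$. Thus $q_{2k}\ge0.9$, and the two alternatives are exchanged every two levels.
\end{proof}

\subsection{The activation}
For $n\ge0$ set
\begin{gather*}
R_n=R^{5^n},\qquad \ell_n=e^{-R_n},\qquad \xi_n(u)=(u-R_n)/\ell_n,\\
I_n=\{u:-2\eps\le\xi_n(u)\le1+\eps\},\qquad G_n=[2R_n^{6/5},R_n^{9/2}].
\end{gather*}
Let $p_n$ be the standard Gaussian measure of $I_n$, so that $p_n=\exp(-(\frac12+o(1))R_n^2)$. In particular $R_{n+1}$, $\ell_n$ and $p_{n-1}$ are all of the form $p_n^{o(1)}$. The \emph{core} of $I_n$ is the set $\{\eps\le\xi_n\le1-\eps\}$. Its measure is at least $(1-5\eps-o(1))p_n$.

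We call the intervals $[0,1],I_0,G_0,I_1,G_1,\dots$ the \emph{zones}. They appear in this order on the line. Both $I_n$ and $G_n$ are at distance at least $R_n/2$ from the zones on their left.

Fix smooth profiles $g$, $s$ and $r_n$, supported in $(-2\eps,1+\eps)$, with these properties:
\begin{itemize}
\item $0\le g\le1$, $g\ge1-\eps$ on $[-\eps,1]$, $g'<0$ on $(-\eps,0)$, $g'>0$ on $(0,1)$, $g'(-\eps)=g'(1)=0$, and $g''(0)>0$;
\item $0\le s\le1$, $s=0$ on $(-\infty,\eps/2]$, and $s=1$ on $[\eps,1]$;
\item $r_n$ depends only on the parity of $n$, $|r_n|\le C$, and $r_n(\xi)=\theta_n+\xi$ for $|\xi|\le\eps$.
\end{itemize}
The \emph{training inputs of level $n$} are $x_n=R_n^{-2}$ and, if $n\ge1$, $x_n'=R_n^{-4}$. The test input is $x_*=1$, to which we give level $0$. Put $\beta_0=1$ and, for $n\ge1$,
\[
\beta_n=p_n^{1/10},\qquad \alpha_n=\frac{p_n^{2/5}}{\sqrt2\,\Phi'(\theta_{n-1})\,p_{n-1}}.
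\]
To each input we attach a function of $u$:
\begin{align*}
\psi_{x_*}&=\sqrt{2/p_0}\;s(\xi_0),& \psi_{x_n}&=\alpha_ns(\xi_{n-1})+\beta_ng(\xi_n),\\
\psi_{x_0}&=g(\xi_0),& \psi_{x_n'}&=p_n\big(\sqrt{2p_n}\,r_{n-1}(\xi_{n-1})+s(\xi_n)\big).
\end{align*}
The activation is $\sigma_1(z)=\sum_x\psi_x(z/x)$, where the sum runs over all these inputs.

\begin{lem}\label{lem:sigma}
We have $\sigma_1\in C_c^\infty(\R)$, $\sigma_1(0)=0$ and $|\sigma_1|,|\sigma_1'|\le1/p_0$. The function $\sigma_1-\psi_{x_*}$ is bounded by $1$ and supported in $[0,2/R]$. If $x$ is a training input of level $n$, then
\[
\sigma_1(ux)=\psi_x(u)\qquad\text{for }u\notin[0,1]\cup G_n.
\]
For $u\in[0,1]$ we have $|x\sigma_1'(ux)|\le1$, $|\sigma_1(ux_n)|\le Cp_n$ and $|\sigma_1(ux_n')|\le p_n^{11}$.
\end{lem}

\begin{proof}
If $x$ has level $n$, its summand is supported in $[2x,2R_nx]$, and every larger input is at least $R_n^{6/5}x$. The supports are therefore disjoint and contained in $[0,2R]$. For $n\ge1$, the $k$-th derivative of the summand is at most $C_{\eta,k}\,p_n^{1/10}(R_n^4/\ell_n)^k$, which is summable in $n$. This gives the smoothness. The global bounds follow by inspecting the two summands of level $0$.

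Now consider $\sigma_1(ux)$. A smaller input of level $k$ contributes only for $0<u\le2R_k^{-1/5}\le1$. A larger input contributes only for $2R_n^{6/5}\le u\le2R/x\le R_n^{9/2}$. The bounds on $[0,1]$ follow from the derivative bound above and from $|\psi_{x_k}|\le p_k^{1/10}$ and $|\psi_{x_k'}|\le Cp_k$ for $k\ge1$.
\end{proof}

\subsection{The loss and the data}
Set
\[
\omega_n=e^{-\sqrt{R_n}},\qquad \Theta_n=R_{n+1}^3,\qquad \tau_n=p_n^{30}.
\]
Then $\tau_n=o(\omega_n/\Theta_n^2)$ and $\omega_{n+1}=o(\tau_n)$. Let $z_0=1$. For $l\ge0$ let $z_{l+1}$ and $z_{l+1}^\pm$ be any numbers with
\begin{equation}\label{eq:centers}
|z_{l+1}-z_l|\le\omega_l,\qquad |z_{l+1}^\pm-(z_l\pm8\omega_l)|\le\omega_l.
\end{equation}
They will be specified in the proof of Theorem~\ref{thm:main}(iii).

For each $l\ge0$ we introduce two \emph{operations}, $\cO_l$ and $\cO_l'$. Each consists of three samples:
\[
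\begin{array}{l|c|c|c|c}
\text{sample}&\text{input}&\text{strength}&\text{center in }\cO_l&\text{center in }\cO_l'\\ \hline
\text{contraction}&x_l&100&z_l-12\omega_l&z_l+4\omega_l\\
\text{signal}&x_{l+1}'&-1&z_{l+1}^-&z_{l+1}^+\\
\text{expansion}&x_l&-1&z_l-4\omega_l&z_l+12\omega_l
\end{array}
\]
All the centers in $\cO_k$ and $\cO_k'$ with $k\ge l$ lie within $12\omega_l$ of $z_l$. The level of a sample is the level of its input. Number the samples $i=1,2,\dots$ by nondecreasing level. Fix a smooth $\zeta$ with $\one_{[-1,1]}\le\zeta\le\one_{[-3/2,3/2]}$. If sample $i$ has input $x^i$, level $n$, strength $k_i$ and center $c_i$, put
\[
\mu_i(f)=k_i\,\frac{\ell_n^2\Theta_n}{\omega_n}\,\zeta\Big(\frac{f-c_i}{\omega_n}\Big).
\]
We add a sample $0$, the \emph{clock}, with $x^0=0$ and $\mu_0(f)=\zeta(f/3)$. Finally, we define
\[
\rho=\sum_{i\ge0}2^{-i-1}\delta_{(x^i,\,2^{-i})},\qquad
\cL(f,y)=-\sum_{i\ge0}2^{i+1}\zeta(2^{i+3}y-8)\int_{-\infty}^f\mu_i .
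\]
There are at most six samples of each level, and $\ell_n$ decays faster than any power of $\omega_n$. Hence $\cL$ is smooth and bounded with all its derivatives.

The cutoffs in $y$ have disjoint supports. With $b(x)=W^\top(V\sin h(x))$, the recursion \eqref{eq:GD} thus becomes
\begin{equation}\label{eq:step}
\left\{
\begin{aligned}
U^+&=U-\sum_i\gamma_i\,x^i\sigma_1'(Ux^i)\,b(x^i),\\
W^+&=W-\frac1m\sum_i\gamma_i\,\big(V\sin h(x^i)\big)\varphi(x^i)^\top,\\
V^+&=V+\sum_i\gamma_i\cos h(x^i),
\end{aligned}\right.
\end{equation}
where $\gamma_i=\tau\mu_i(f(x^i))$ is the \emph{gain} of sample $i$. A sample is \emph{active} at a step if its gain is not zero. Since $\varphi(0)=0$, the clock only adds $\gamma_0\one$ to $V$. The other gains satisfy
\begin{equation}\label{eq:gain}
\sum_{i\ge1}|\gamma_i|\le C\tau e^{-3R/2}.
\end{equation}

Let $\rho_K$ be obtained from $\rho$ by moving the atoms of level greater than $K$ to $(0,0)$. Since $\cL(\cdot,0)=0$, this deletes those samples from \eqref{eq:step}. The measures $\rho_K$ have finite support and converge to $\rho$ in total variation.

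\section{Estimates on Gaussian matrices}\label{sec:gauss}

We use standard concentration inequalities, for which we refer to \cite{Ver}. In particular, an $N\times N'$ standard Gaussian matrix has norm at most $\sqrt N+\sqrt{N'}+t$ with probability at least $1-e^{-t^2/2}$. We write $Z_Q$ for the columns of $Z$ indexed by $Q$, and $Z_{S,Q}$ for the rows of $Z_Q$ indexed by $S$.

Let $\cE$ be the event on which the following hold:
\begin{itemize}
\item $\|Z\|\le3$, and $\|Z_{S,Q}\|^2\le C\frac km\log\frac{em}k$ whenever $|S|,|Q|\le k\le m$;
\item the averages of $e^{U_j(0)^2/4}$ and of $e^{V_i(0)^2/4}$ are at most $2$;
\item $|\langle V(0),\one\rangle|+|\|V(0)\|^2-1|\le e^{-R}$, and at most $3m/R$ of the $U_j(0)$ lie in $[0,3/R]$.
\end{itemize}
Then $\PP(\cE)\to1$ as $m\to\infty$. For the first item, take $t^2=10k\log(em/k)$ and a union bound over at most $(em/k)^{2k}$ pairs of sets. The other items follow from the law of large numbers.

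\begin{lem}\label{lem:diag}
Let $1/m\le p\le1/2$ and $|Q|\le pm$.
\begin{enumerate}[\rm(a)]
\item On $\cE$, for every $v\in\R^m$,
\[
\|Z_Q^\top\diag(v)Z_Q\|\le C\log(e/p)\,\big(\|v\|_1+p\|v\|_\infty\big).
\]
\item For fixed $Q$ and $v$, with probability at least $1-2e^{-m\sqrt p}$,
\[
\|Z_Q^\top\diag(v)Z_Q-\langle v,\one\rangle{\rm Id}\|\le Cp^{1/4}\|v\|_\infty.
\]
\end{enumerate}
\end{lem}

\begin{proof}
Let $S_t=\{i:|v_i|>t\}$. The norm in (a) is at most $\int_0^{\|v\|_\infty}\|Z_{S_t,Q}\|^2dt$. On $\cE$ the integrand is at most $C(|S_t|/m+p)\log(e/p)$, which gives (a). For (b), apply Bernstein's inequality to the quadratic form at each point of a $\frac14$-net of the unit sphere of $\R^Q$ with at most $9^{|Q|}$ points.
\end{proof}

\begin{lem}\label{lem:tall}
Let $\Gamma$ be an $N\times N'$ standard Gaussian matrix with rows $\Gamma_j$. Fix $\theta\in\R$ and $\bar w\in\R^{N'}\setminus\{0\}$. If $N'/N$ is small enough in terms of $\eta$, the following hold with probability at least $1-C_\eta/N$.
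\begin{enumerate}[\rm(a)]
\item For all $t\in\R$ and $w\in\R^{N'}$, the proportion of indices $j$ with $t+\Gamma_j\cdot w>0$ is within $\eps$ of the probability of this inequality.
\item $\displaystyle\Big|\frac1N\sum_j\Gamma_j\one_{\theta+\Gamma_j\cdot\bar w>0}-\Phi'\Big(\frac\theta{|\bar w|}\Big)\frac{\bar w}{|\bar w|}\Big|\le\eps$.
\item $\|\Gamma\|\le2\sqrt N$, and $|\Gamma^\top v|\le C\eta^{3/4}N$ for every $v\in[-1,1]^N$ with at most $\eta N$ nonzero entries.
\end{enumerate}
\end{lem}

\begin{proof}
Half-spaces in $\R^{N'}$ have VC dimension $N'+1$. The largest deviation in (a) thus has mean at most $C\sqrt{(N'+1)/N}$, and the bounded differences inequality gives (a).

In (b), the component along $\bar w$ is an average of independent variables with mean $\Phi'(\theta/|\bar w|)$ and variance at most $1$. Given the numbers $\Gamma_j\cdot\bar w$, the orthogonal component is a centered Gaussian vector with covariance at most ${\rm Id}/N$. Apply Chebyshev's inequality to the first component and to the squared norm of the second.

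For (c), a union bound shows that every submatrix with $\lceil\eta N\rceil$ rows has norm at most $C\sqrt{\eta N\log(e/\eta)}$. It remains to use $|v|\le\sqrt{\eta N}$.
\end{proof}

\section{Proof of the main result}\label{sec:proof}

Let $P_n=\{j:U_j(0)\in I_n\}$ and $N_n=|P_n|$. We say that $U(0)$ is \emph{$K$-regular} if, for every $n\le K$, we have $|N_n-mp_n|\le\eps mp_n$ and at least $(1-6\eps)N_n$ neurons start in the core of $I_n$. This forces $mp_K\ge1/2$. By Chebyshev's inequality,
\begin{equation}\label{eq:regular}
\PP(U(0)\text{ is not $K$-regular})\le C_\eta/(mp_K).
\end{equation}
We consider two ways of stopping the cascade at level $K$.
\begin{description}
\item[Case A] The data are $\rho$, $U(0)$ is $K$-regular, $P_n=\emptyset$ for all $n>K$, and $\tau\le\min(\tau_{K+1},p_0^2/(2m))$.
\item[Case B] The data are $\rho_K$ with $K$ odd, $U(0)$ is $K$-regular, and $\tau\le\tau_K$.
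\end{description}
In Case B the operations $\cO_K$ and $\cO_K'$ have no signal sample. We put $K_*=K$ in Case A and $K_*=K-1$ in Case B.

\begin{prop}\label{prop:main}
In both cases, $f_T^{m,\tau}(1)$ is low if $K\equiv0,1\pmod4$ and high if $K\equiv2,3\pmod4$, except on an event whose probability tends to zero as $m\to\infty$. The convergence is uniform in $K$, in $\tau$ and in the choice of the centers \eqref{eq:centers}.
\end{prop}

\subsection{A priori bounds}

\begin{lem}\label{lem:apriori}
Let $\tau\le\tau_0$, and run \eqref{eq:step} with the clock and any subset of the other samples. On $\cE$, after $\kappa\le T/\tau$ steps, the following hold for every $n$ and every training input $x$ of level $n$.
\begin{enumerate}[\rm(a)]
\item $\|V-V(0)-\kappa\tau\one\|_\infty+\|W-Z\|\le Ce^{-R}$ and $\|b(x)\|\le12$. Each step increases $f(0)$ by $(1+o(1))\tau$.
\item The proportion of neurons $j$ for which $U_j$ has made a step of length at least $d$ is at most $\tau/(p_0d)^2$.
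\item $|f(x)-f(0)|\le e^{-R_n}+\tau/(p_0^5R_n)$.
\end{enumerate}
\end{lem}

\begin{proof}
We argue by induction on $\kappa$, adding the claim that $\|\varphi(x)\|\le1$ for all training inputs. At the earlier steps $|f(0)|\le\|V\|\le3$, so $\gamma_0=\tau$. Then (a) follows from \eqref{eq:step}, \eqref{eq:gain} and $f(0)=\langle V,\one\rangle$. Each increment of $U$ has norm at most $\tau/(2p_0)$. Summing Markov's inequality over the steps gives (b).

A neuron outside all zones does not move. Hence a neuron now in $I_n$, respectively $G_n$, either has made a step of length at least $R_n/3$, or started at a point not smaller than $R_n-1$, respectively $2R_n^{6/5}$. On $\cE$, the proportion of neurons with $U_j(0)\ge u>0$ is at most $2e^{-u^2/4}$. Moreover, $|\sigma_1(ux)|$ is at most $1$ on $I_n$, at most $1/p_0$ on $G_n$, and at most $p_n^{1/10}$ elsewhere. Therefore
\[
\|\varphi(x)\|^2\le p_n^{1/6}+C\tau/(p_0^4R_n^2)\le1,
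\]
which closes the induction.

By (a) and the exponential moment in $\cE$,
\begin{equation}\label{eq:tail}
\|V\one_{|V(0)|>\Lambda}\|\le Ce^{-\Lambda^2/16}\qquad\text{for }\Lambda\ge1.
\end{equation}
Since $f(0)-f(x)=\langle V,1-\cos h(x)\rangle$, the choice $\Lambda=R_n$ gives $|f(x)-f(0)|\le CR_n\|\varphi(x)\|^2+Ce^{-R_n^2/16}$. This proves (c).
\end{proof}

Until the end of the proof of Proposition~\ref{prop:main} we are in Case A or B, and all estimates are made on $\cE$.

\begin{lem}\label{lem:order}
The operations are executed before time $T$, in the order
\[
\cO_0,\ \cO_1,\ \dots,\ \cO_K,\ \cO_K',\ \dots,\ \cO_1',\ \cO_0'.
\]
Within each of them the order is contraction, signal, expansion, and only one sample besides the clock is active at a time. In Case A, the remaining samples can be active only between $\cO_K$ and $\cO_K'$. If sample $i$ is present in one of the listed operations and has level $n$, its gains have the sign of $k_i$ and satisfy
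\[
|k_i|\,\ell_n^2\Theta_n\le\sum_{\rm steps}|\gamma_i|\le4|k_i|\,\ell_n^2\Theta_n,\qquad \max_{\rm steps}|\gamma_i|=o(\ell_n^2/\Theta_n).
\]
\end{lem}

\begin{proof}
For such a sample $\tau\le\tau_n$, so Lemma~\ref{lem:apriori}(c) gives $f(x^i)=f(0)+o(\omega_n)$. The sample is thus inactive if $|f(0)-c_i|\ge1.6\,\omega_n$, and its cutoff equals $1$ if $|f(0)-c_i|\le0.9\,\omega_n$. In the same way, the remaining samples of Case A are inactive if $|f(0)-z_{K+1}|\ge14\,\omega_{K+1}$. By \eqref{eq:centers}, these ranges of activity are disjoint and ordered as stated. Finally, $f(0)$ goes from $O(e^{-R})$ to $T+O(e^{-R})$ in increments $(1+o(1))\tau$, and $\tau_n=o(\omega_n/\Theta_n^2)$.
\end{proof}

For $j\in P_n$ we abbreviate $\xi^j=\xi_n(U_j)$. Let $\bg_n$, $\bs_n$ and $\br_n$ be the vectors supported on $P_n$ with entries $g(\xi^j)$, $s(\xi^j)$ and $r_n(\xi^j)$. Put
\[
\bpsi(x_0)=\bg_0,\qquad\bpsi(x_n)=\alpha_n\bs_{n-1}+\beta_n\bg_n,\qquad\bpsi(x_n')=p_n\big(\sqrt{2p_n}\,\br_{n-1}+\bs_n\big).
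\]
Call a neuron \emph{stray} if it ever makes a step of length at least $1$. By Lemma~\ref{lem:apriori}(b), the proportion of strays is at most $\tau/p_0^2$. In particular there are none in Case A. Any other neuron is, at each time, in its initial zone or outside all zones. The proportion of neurons starting in $G_n$ is at most $2\exp(-R_n^{12/5})$. So Lemma~\ref{lem:sigma} gives
\begin{equation}\label{eq:decomp}
\begin{gathered}
\|\varphi(x_n)-\bpsi(x_n)\|\le Cp_n,\qquad\|\varphi(x_n')-\bpsi(x_n')\|\le p_n^{10},\\
\|\varphi(x)\|^2+\|\bpsi(x)\|^2\le p_n^{3/4}\qquad\text{for }x\in\{x_n,x_n'\}.
\end{gathered}
\end{equation}
This holds for all $n$ in Case A, and for $n\le K$ in Case B.

\subsection{The backward field on two consecutive populations}
The \emph{epoch} $l$ is the set of steps from the beginning of $\cO_l$ to the end of $\cO_l'$. During this epoch only the clock and samples of level at least $l$ are active.

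\begin{prop}\label{prop:field}
On $\cE$, outside an event of probability at most $C_\eta m^{-1/2}$, the following holds for every $l\le K_*$. Let $Q=P_l\cup P_{l+1}$. There is an $N_l\times N_{l+1}$ matrix $\Gamma$ that satisfies the conclusions of Lemma~\ref{lem:tall} with $\theta=\theta_l$ and $\bar w=\bs_{l+1}(0)/\sqrt{mp_{l+1}}$, and has this property. At every step of epoch $l$, for $x\in\{x_{l+1},x_{l+1}'\}$, and also for $x=x_0$ if $l=0$,
\begin{equation}\label{eq:field}
\|\one_Qb(x)-J\bpsi(x)\|\le CR_{l+1}^2\|\varphi(x)-\bpsi(x)\|+p_{l+1}^{10}.
\end{equation}
Here $J$ is a symmetric matrix indexed by $Q$, depending on $x$ and on the step, with
\begin{equation}\label{eq:J}
\|J-{\rm Id}\|=o(1),\qquad\big\|J_{P_l,P_{l+1}}-\sqrt{2/m}\,\Gamma\big\|=o(\sqrt{p_l}).
\end{equation}
If $P_{l+1}$ is empty, so is $\Gamma$, and all products $\Gamma_j\cdot w$ are read as $0$.
\end{prop}

\begin{proof}
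We divide the proof into three steps.

\smallskip\noindent\textbf{Step 1: Linearization.}
Let $\Lambda=R_{l+1}^2$, and let $\chi$ be the indicator vector of $\{i:|V_i(0)|\le\Lambda\}$. In $b=W^\top(V\sin W\varphi)$, first replace $V$ by $\chi V$, using \eqref{eq:tail}, and then replace $\varphi$ by $\bpsi$. This gives \eqref{eq:field} with
\[
J=W_Q^\top\diag\Big(\chi V\,\frac{\sin W\bpsi}{W\bpsi}\Big)W_Q .
\]
By \eqref{eq:step}, $\|W_Q-Z_Q\|$ is at most the sum of $|\gamma_i|\,\|V\sin h(x^i)\|\,\|\one_Q\varphi(x^i)\|$ over the past steps and the samples $i\ge1$. If the level of the sample is less than $l$, only strays contribute to $\one_Q\varphi(x^i)$, so its norm is at most $p_l$. Otherwise \eqref{eq:decomp} and \eqref{eq:tail} bound the product of the two norms by $C\Lambda p_l^{3/4}$. Hence replacing $W_Q$ by $Z_Q$ in the two outer factors changes $J$ by at most $p_l^{3/4-o(1)}$.

Next, write
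\[
V=V(0)+(1+c)\one+v+v'.
\]
Here $1+c$ is the sum of all past gains. The vectors $v$ and $v'$ are the sums of $\gamma_i(\cos h(x^i)-1)$ over the steps before epoch $l$, respectively the past steps of epoch $l$. We have $|c|+\|v\|_\infty+\|v'\|_\infty=o(1)$, and $\|v'\|_1\le Cp_l^{3/4}$ by \eqref{eq:decomp}. Put
\[
D=\diag\big(\chi(V(0)+\one+v)\big).
\]
The diagonal factor of $J$ differs from $D+c\diag(\chi)$ by a vector whose norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are at most $C\Lambda p_l^{3/4}$ and $C\Lambda$. Lemma~\ref{lem:diag}(a), with $p=3p_l$, yields
\begin{equation}\label{eq:Jref}
\big\|J-Z_Q^\top(D+c\diag(\chi))Z_Q\big\|\le p_l^{3/4-o(1)}.
\end{equation}

\smallskip\noindent\textbf{Step 2: Independence.}
Consider the auxiliary run that uses only the clock and the samples of $\cO_0,\dots,\cO_{l-1}$. These samples have level at most $l$. For their inputs, $\sigma_1(ux)$ vanishes near $I_{l+1}$. In this run the neurons of $P_{l+1}$ therefore never move, and the columns $Z_{P_{l+1}}$ have no influence on the other variables.

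On $\cE$ the auxiliary run agrees with the true one until epoch $l$ begins. After that only its clock is active, by the proof of Lemma~\ref{lem:order}. We may thus define $v$, on the whole probability space, as the sum of $\gamma_i(\cos h(x^i)-1)$ along the auxiliary run. Then $D$ is a function of $U(0)$, $V(0)$ and the columns of $Z$ outside $P_{l+1}$.

\smallskip\noindent\textbf{Step 3: The Gaussian block.}
Condition on $U(0)$ and $V(0)$. Apply Lemma~\ref{lem:diag}(b) to the vectors $\chi(V(0)+\one)$ and $\chi(V(0)+\one)^2$, whose means on $\cE$ are $1+o(1)$ and $2+o(1)$. Since $\|v\|_\infty=o(1)$ and $\|Z\|\le3$, we get
\[
Z_Q^\top DZ_Q={\rm Id}+o(1),\qquad\Sigma:=Z_{P_l}^\top D^2Z_{P_l}=2\,{\rm Id}+o(1).
\]
Together with \eqref{eq:Jref}, this proves the first part of \eqref{eq:J}.

Write $DZ_{P_l}=O\Sigma^{1/2}$, where $O$ has orthonormal columns, and let $\Gamma=\sqrt m\,O^\top Z_{P_{l+1}}$. By Step 2, $\Gamma$ is standard Gaussian given $U(0)$, $V(0)$ and the other columns of $Z$. Since $N_{l+1}/N_l=o(1)$, Lemma~\ref{lem:tall} applies. We obtain
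\[
Z_{P_l}^\top DZ_{P_{l+1}}=m^{-1/2}\Sigma^{1/2}\Gamma=\sqrt{2/m}\,\Gamma+o(\sqrt{p_l}).
\]
The same representation, with $\diag(\chi)$ in place of $D$, gives $\|Z_{P_l}^\top\diag(\chi)Z_{P_{l+1}}\|\le C\sqrt{p_l}$. As $c=o(1)$, the second part of \eqref{eq:J} follows.

Lemma~\ref{lem:tall} is needed only for $l<K$, and then $N_l\ge m\sqrt{p_{l+1}}$. The exceptional probabilities thus add up to at most $C_\eta\sum_{l\le K}(m\sqrt{p_l})^{-1}$. This is at most $C_\eta m^{-1/2}$, because $mp_K\ge1/2$.
\end{proof}

\subsection{The effect of one operation}
We now assume the conclusion of Proposition~\ref{prop:field}, so that the arguments of this subsection are deterministic. Put
\[
\|a\|_{(n)}=\|\one_{P_n}a\|/\sqrt{p_n},\qquad w_n=\bs_n/\sqrt{mp_n}\in\R^{P_n},
\]
so that $|w_n|=\|\bs_n\|_{(n)}\le\sqrt{1+\eps}$. The constant $C_0$ below depends only on the thresholds, and is fixed in Lemma~\ref{lem:drive}. We say that $P_l$ is \emph{driven} if, whenever a sample with input $x_l$ is active,
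\begin{equation}\label{eq:driven}
\big\|\one_{\{j:\,-\eps\le\xi^j\le1\}}\,(\beta_lb(x_l)-\one)\big\|_{(l)}\le C_0\eta^{3/4}.
\end{equation}
For $l\ge1$ this says that the backward field on $P_l$ has size $p_l^{-1/10}$.

\begin{lem}\label{lem:latch}
Let $\eta$ be small in terms of $C_0$. Let $l\le K_*$, and assume that $P_l$ is driven. At the end of each of $\cO_l$ and $\cO_l'$, all but at most $\eta N_l$ neurons $j\in P_l$ satisfy
\[
s(\xi^j)=\one_{\theta_l+\Gamma_j\cdot w>0},
\]
where $w$ is the value of $w_{l+1}$ when the signal of that operation begins. These neurons do not move between $\cO_l$ and $\cO_l'$, respectively after $\cO_l'$. If $l=K$ in Case B and $P_K$ is driven, the same holds with $s(\xi^j)=0$.
\end{lem}

\begin{proof}
Write $p=p_{l+1}$ and $\Theta=\Theta_l$. Outside $\cO_l$ and $\cO_l'$, a neuron in $I_l$ can be moved only by the inputs $x_l'$ and $x_{l+1}$, and its displacement is proportional to $s'(\xi^j)$. So it stays fixed if $s'(\xi^j)=0$. This is the case in the core. We discard the at most $6\eps N_l$ neurons that start outside the core, and we will discard a few more along the way.

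\smallskip\noindent\textbf{Step 1: Contraction and expansion.}
Define $Y$ on $(-\eps,0)\cup(0,1)$ by $Y'=1/g'$ and $Y(-\eps/2)=Y(1/2)=0$. On each of the two intervals $Y$ increases with $|\xi|$, and
\begin{equation}\label{eq:Y}
Y(\xi)=\frac{\log|\xi|}{g''(0)}+O_\eta(1)\qquad\text{near }0.
\end{equation}
Between $\xi$ and $\xi+ag'(\xi)$, the function $g'$ equals $g'(\xi)(1+O_\eta(a))$. For small $a$ the two points therefore lie in the same interval, and
\begin{equation}\label{eq:Ystep}
Y(\xi+ag'(\xi))=Y(\xi)+a+O_\eta(a^2).
\end{equation}

During a contraction or an expansion, step $\kappa$ moves a neuron in $I_l$ by
\[
\xi^j\mapsto\xi^j\mp t_\kappa B_{\kappa,j}\,g'(\xi^j),\qquad t_\kappa=|\gamma|/\ell_l^2,\qquad B_{\kappa,j}=\beta_lb_j(x_l),
\]
where $\gamma$ is the current gain and the minus sign is for contraction. By Lemma~\ref{lem:order}, $\max t_\kappa=o(1/\Theta)$. The total $t=\sum t_\kappa$ lies in $[100\Theta,400\Theta]$ for a contraction and in $[\Theta,4\Theta]$ for an expansion. Discard the neurons for which
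\[
\sum_\kappa t_\kappa\one_{-\eps\le\xi^j\le1}(B_{\kappa,j}-1)^2>t/4 .
\]
By \eqref{eq:driven} there are at most $8C_0^2\eta^{3/2}N_l$ of them.

Take a remaining neuron that starts in one of the two intervals. As long as it stays there, $\sum(t_\kappa B_{\kappa,j})^2\le3t\max t_\kappa=o(1)$. By induction on $\kappa$ it never leaves. Cauchy--Schwarz then gives $\sum t_\kappa B_{\kappa,j}\in[t/2,3t/2]$. By \eqref{eq:Ystep}, a contraction decreases $Y(\xi^j)$ by at least $49\Theta$, and an expansion increases it by an amount in $[\Theta/3,7\Theta]$.

\smallskip\noindent\textbf{Step 2: The signal.}
Since $\|b\|\le12$, during the signal the vector $w_{l+1}$ changes by at most $C_\eta\Theta_{l+1}\sqrt p+\sqrt{\tau/(p_0^2p)}=o(1)$. The second term accounts for strays. Inserting $\bpsi(x_{l+1}')$ in \eqref{eq:field}, and using \eqref{eq:decomp}, \eqref{eq:J} and $\|\Gamma\|\le2\sqrt{N_l}$, we find at step $\kappa$
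\[
b_j(x_{l+1}')=p\sqrt{2p}\,\big(r_l(\xi^j)+\Gamma_j\cdot w+E_{\kappa,j}\big)\quad(j\in P_l),\qquad\|E_\kappa\|_{(l)}=o(1).
\]
A neuron in $I_l$ therefore moves by
\[
\xi^j\mapsto\xi^j+t_\kappa\,r_l'(\xi^j)\big(r_l(\xi^j)+\Gamma_j\cdot w+E_{\kappa,j}\big),
\]
where now $t_\kappa=2p^3|\gamma|/\ell_l^2$ and $t=\sum t_\kappa=p^{3+o(1)}$. Discard the neurons for which
\[
\sum_\kappa t_\kappa|E_{\kappa,j}|>\eps t/2,\qquad\text{or}\qquad|\Gamma_j\cdot w|>1/p,\qquad\text{or}\qquad|\theta_l+\Gamma_j\cdot w|\le2\eps.
\]
The first two conditions concern a proportion $o(1)$, by Markov's inequality. The third concerns a proportion at most $C\eps$. This follows from Lemma~\ref{lem:tall}(a), since $\theta_l\ne0$ and all centered Gaussian densities are bounded by $C$ near $-\theta_l$.

Take a remaining neuron that starts with $|\xi^j|\le p^{10}$. By induction it satisfies $|\xi^j|\le p$ throughout, so that $r_l'(\xi^j)=1$ and $|r_l(\xi^j)-\theta_l|\le p$. It ends within $\eps t$ of $t(\theta_l+\Gamma_j\cdot w)$. Thus its final position has the sign of $\theta_l+\Gamma_j\cdot w$, and $p^4\le|\xi^j|\le p$.

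\smallskip\noindent\textbf{Step 3: Conclusion.}
Over both operations we have discarded a proportion at most $CC_0^2\eta^{3/2}+C\eps+o(1)\le\eta$. Suppose that a remaining neuron begins an operation with $Y(\xi^j)\le10\Theta$. This is true for $\cO_l$, since the neuron is then in the core.

After the contraction $Y\le-39\Theta$. Since $\log(1/p)=o(\Theta)$, \eqref{eq:Y} gives $|\xi^j|\le p^{10}$. After the signal $|Y|=o(\Theta)$, by Step 2. After the expansion $0<Y\le10\Theta$. The neuron is then in $(1/2,1)$ or in $(-\eps,-\eps/2)$, according to the sign of $\theta_l+\Gamma_j\cdot w$. There $s$ has the stated value and $s'=0$. The neuron stays fixed until $\cO_l'$, to which the same argument applies.

If there is no signal, the neuron ends each operation with $Y\le-32\Theta$. Then $|\xi^j|<\eps/2$, and $s(\xi^j)=s'(\xi^j)=0$.
\end{proof}

The next lemma propagates the cascade.

\begin{lem}\label{lem:drive}
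For a suitable $C_0$, the population $P_l$ is driven for every $l\le K$.
\end{lem}

\begin{proof}
For $l=0$, Proposition~\ref{prop:field} and \eqref{eq:decomp} give $\|b(x_0)-\bg_0\|_{(0)}=o(1)$. Since $|g-1|\le\eps$ on $[-\eps,1]$, \eqref{eq:driven} follows.

Assume that $P_l$ is driven and $l<K$. Write $p=p_{l+1}$. No sample acts on $P_{l+1}$ before the signal of $\cO_l$, so Lemma~\ref{lem:latch} applies to $\cO_l$ with $w=\bar w$. The samples with input $x_{l+1}$ are active between $\cO_l$ and $\cO_l'$. During that time, $\bs_l$ differs from $(\one_{\theta_l+\Gamma_j\cdot\bar w>0})_j$ in at most $\eta N_l$ entries. By regularity, $|\bar w|$ and $N_l/(mp_l)$ are both $1+O(\eps)$. Hence Lemma~\ref{lem:tall}(b) and (c) give
\begin{equation}\label{eq:onebit}
\Big|\frac{\Gamma^\top\bs_l}{\Phi'(\theta_l)\,mp_l}-\bar w\Big|\le C\eta^{3/4}.
\end{equation}

Now insert $\bpsi(x_{l+1})$ in \eqref{eq:field}. We have $\alpha_{l+1}\beta_{l+1}=\sqrt p/(\sqrt2\,\Phi'(\theta_l)p_l)$ and $\|\bs_l\|\le C\sqrt{p_l}$. So \eqref{eq:J} and \eqref{eq:decomp} yield
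\[
\Big\|\beta_{l+1}b(x_{l+1})-\sqrt{mp}\,\frac{\Gamma^\top\bs_l}{\Phi'(\theta_l)\,mp_l}\Big\|_{(l+1)}\le o(1)+C\beta_{l+1}^2+CR_{l+1}^2\sqrt p=o(1).
\]
Note that $\|\sqrt{mp}\,a\|_{(l+1)}=|a|$ for $a\in\R^{P_{l+1}}$, and that $\sqrt{mp}\,\bar w=\bs_{l+1}(0)$. By regularity, $\|\bs_{l+1}(0)-\one\|_{(l+1)}\le C\sqrt\eps=C\eta$. With \eqref{eq:onebit} we obtain
\[
\|\beta_{l+1}b(x_{l+1})-\one\|_{(l+1)}\le C\eta^{3/4}.
\]
This constant $C$ does not depend on $C_0$, so we may take it as $C_0$.
\end{proof}

\subsection{Conclusion}

\begin{proof}[Proof of Proposition~\ref{prop:main}]
For $1\le l\le K_*+1$, let $q_l$ be the value of $|w_l|^2$ when the signal of $\cO_{l-1}'$ begins. Let $q_0$ be the value of $|w_0|^2$ at time $T$. Lemmas~\ref{lem:drive}, \ref{lem:latch} and \ref{lem:tall}(a) give
\[
|q_l-F_l(q_{l+1})|\le2\eta\qquad\text{for }l\le K_*.
\]
In Case A we have $q_{K+1}=0$, and hence $q_K\le2\eta$ if $K$ is odd. In Case B we have $q_K\le2\eta$ by the last statement of Lemma~\ref{lem:latch}. So Lemma~\ref{lem:cycle} applies with $k=\lfloor K/2\rfloor$. It gives $q_0\ge0.9$ if $K\equiv0,1\pmod 4$, and $q_0\le0.6$ otherwise. Since $e^{-0.9}<0.41$ and $e^{-0.6}>0.54$, it remains to prove that
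\begin{equation}\label{eq:readout}
|f_T^{m,\tau}(1)-e^{-q_0}|\le0.01 .
\end{equation}

Consider the neurons that start in $[0,1]$ and are not stray. By Lemma~\ref{lem:sigma} and \eqref{eq:gain}, their total displacement has norm at most $e^{-R}$. By the last condition in $\cE$, only a proportion $o(1)$ of all neurons lies in $[0,2/R]$ at time $T$. Hence $\|\varphi(1)-a\|=o(1)$, where $a=\sqrt{2/p_0}\,\bs_0$ satisfies $\|a\|^2=2q_0\le3$. Lemma~\ref{lem:apriori}(a) then gives
\[
f_T^{m,\tau}(1)=\langle V(0)+\one,\cos Za\rangle+o(1).
\]
Condition on $U(0)$ and $V(0)$. For a fixed vector $a$, the inner product has mean $e^{-\|a\|^2/2}+o(1)$. By Hoeffding's inequality it deviates from its mean by more than $10^{-3}$ with probability at most $2e^{-m/C}$. On $\cE$ it is $C$-Lipschitz in $a$. A net of the ball $\{a\in\R^{P_0}:\|a\|^2\le3\}$ with a sufficiently small constant mesh has at most $C^{N_0}$ points, and $N_0\le2p_0m$. For large $R$, a union bound proves \eqref{eq:readout} outside an event of probability $2e^{-m/C}$.
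\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The sets of low and of high numbers are closed, and Proposition~\ref{prop:main} is uniform in $\tau$. Letting $\tau\to0$ at fixed $m$, the lower bounds that it gives on the probability of a low or a high value also hold for $f_T^m(1)$.

\smallskip\noindent(i) Take $K=2k+1$ and $m_k=\lceil p_K^{-2}\rceil$. By \eqref{eq:regular}, $U(0)$ is $K$-regular with probability tending to one. The probability that some $P_n$ with $n>K$ is nonempty is at most $2m_kp_{K+1}$, which tends to zero. Apply Case A.

\smallskip\noindent(ii) Take $K=4k+2$ and $m_k'=\lceil1/p_K\rceil$, with $k$ large. With probability tending to one, $U(0)$ is $(K-1)$-regular and $P_n=\emptyset$ for $n>K$. The population $P_K$ is empty with probability tending to $1/e$. Then Case A applies with $K-1$, and the value is low. With limiting probability at least $(1-6\eps)/e>1/3$, the population $P_K$ consists of one neuron, which starts in the core. Then $U(0)$ is $K$-regular, Case A applies with $K$, and the value is high.

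\smallskip\noindent(iii) We choose the centers \eqref{eq:centers} by induction on the level. Those of odd level are arbitrary. Let $K$ be odd, and suppose that the centers of level at most $K$ have been chosen. They determine the run with data $\rho_K$ and step $\tau_K$. By Theorem~\ref{thm:TP}, the successive values of $f(0)$ along this run converge in probability to deterministic numbers. By Lemma~\ref{lem:apriori}(a), the gaps between these numbers lie in $[\tau_K/2,2\tau_K]$. Since $\tau_K=o(\omega_K)$, we can choose $z_{K+1}$ and $z_{K+1}^\pm$ at distance at least $\tau_K/4$ from all of them.

Every sample of level greater than $K$ has its center within $12\omega_{K+1}$ of one of these three points. By Lemma~\ref{lem:apriori}(c), its gain evaluated along this run vanishes unless $f(0)$ is within
\[
14\omega_{K+1}+e^{-R_{K+1}}+\tau_K/(p_0^5R_{K+1})
\]
of one of them. For large $K$ this is less than $\tau_K/8$. So, with probability tending to one as $m\to\infty$, all these gains vanish at every step, and the run with data $\rho$ coincides with the run with data $\rho_K$. Thus $f_T^{\infty,\tau_K}(1)$ exists for the data $\rho$, and Case B determines whether it is low or high. Take $\tau^{(k)}=\tau_{2k+1}$ for large $k$.

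\smallskip\noindent(iv) Take $\rho^{(k)}=\rho_{2k+1}$, and apply Case B and \eqref{eq:regular}.
\end{proof}

\section{Standard losses}\label{sec:losses}

\begin{proof}[Proof of Theorem~\ref{thm:losses}]
(a) Let $\cL(f,y)=\frac12(f-y)^2$. At time $t=\kappa\tau\le T$ we use the data
\[
\rho_t=\Big(1-\sum_{i\ge1}|\mu_i(t)|\Big)\delta_{(0,\,t+1)}+\sum_{i\ge1}|\mu_i(t)|\,\delta_{(x^i,\,t+\operatorname{sign}k_i)} .
\]
The $\mu_i$ with $i\ge1$ have disjoint supports, so $\rho_t$ has at most two atoms. The recursion again has the form \eqref{eq:step}, now with
\[
\gamma_0=\tau\Big(1-\sum_{i\ge1}|\mu_i(t)|\Big)(t+1-f(0)),\qquad\gamma_i=\tau|\mu_i(t)|\,\big(t+\operatorname{sign}k_i-f(x^i)\big).
\]
Deleting a sample means replacing $\mu_i$ by $0$.

As long as $\|V\|\le3$, the bound \eqref{eq:gain} holds, and $d=f(0)-t$ satisfies $d^+=(1-\tau)d+O(\tau e^{-3R/2})$. On $\cE$ this gives $d=O(e^{-R})$ and $\gamma_0=\tau(1+O(e^{-R}))$. So the induction in Lemma~\ref{lem:apriori} goes through. Part (c) of that lemma gives $\gamma_i=(1+o(1))\tau\mu_i(t)$ for $i\ge1$, and Lemma~\ref{lem:order} follows.

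The rest of the proof of Proposition~\ref{prop:main} uses one further property of the gains, in Step 2 of Proposition~\ref{prop:field}: they depend on the weights only through the values of $f$ at the inputs used in the run. This still holds. Statements (i) and (ii) follow as before. For (iii), choose $z_{K+1}$ and $z_{K+1}^\pm$ in $\tau_K(\mathbb Z+\frac12)$. Then no sample of level greater than $K$ is active for the step $\tau_K$.

\smallskip\noindent(b) For an input $x$, let $\mu^x$ be the sum of the $\mu_i$ with $x^i=x$. On $\cE$, in all the runs of Section~\ref{sec:proof}, every value $f(x^i)$ stays in $A=[-\frac14,\frac54]$. We look for densities $\nu_x\ge0$ on $[-2,3]$, with summable masses, such that
\begin{equation}\label{eq:tukey}
-\int\cL'(f,y)\,\nu_x(y)\,dy=\mu^x(f)\qquad\text{for }f\in A.
\end{equation}
The finite measure $\sum_x\delta_x\otimes\nu_x$ then produces the same runs on $\cE$. Normalizing it only rescales the time and the step sizes.

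Here $\cL'(f,y)=(f-y)(1-(f-y)^2)_+^2$ is odd in $f-y$. A constant density on $[-2,3]$ thus contributes nothing to \eqref{eq:tukey}, and the density $y+2$ contributes a positive constant. Since $\mu^0=1$ on $A$, this settles the input $x=0$.

For $x\ne0$, let $H(z)=(1-z)z^2(2-z)^2$. A signed density $\lambda(y-1)$, with $\lambda$ supported in $A$, contributes $\int_{-1/4}^fH(f-u)\lambda(u)\,du$. We have $H(0)=H'(0)=0$ and $H''(0)=8$, and $\mu^x$ vanishes near $-\frac14$. So this contribution equals $\mu^x$ on $A$ if and only if
\[
8\lambda(f)+\int_{-1/4}^fH'''(f-u)\lambda(u)\,du=(\mu^x)'''(f)\qquad\text{for }f\in A.
\]
This Volterra equation has a solution with $\|\lambda\|_\infty\le C\|(\mu^x)'''\|_\infty$, and these bounds are summable over $x$. The densities $\nu_x(y)=\lambda(y-1)+\|\lambda\|_\infty$ on $[-2,3]$ have the required properties.
\end{proof}

\end{document}
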